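\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ATE}{\textup{ATE}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{Optimal Rates for Doubly-Valid Sensitivity Analysis\\ and the Price of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly-valid/doubly-sharp estimators of Dorn, Guo and Kallus bound the average treatment effect under limited unmeasured confounding. Their confidence limits survive a badly estimated conditional quantile, but they are efficient only if that quantile is estimated faster than $n^{-1/4}$. With $d$ covariates, this requires H\"older smoothness $\gamma>d/2$. We ask how much can be gained without losing validity. We construct corrected limits that are valid whenever the outcome density is bounded. If the density is also $s$-H\"older in the outcome, they approach the sharp bounds with exponent $\min\{1/2,\ 2\gamma/(\gamma+d),\ (2+s)\gamma/(2\gamma+d)\}$. When $\gamma\ge2+\sqrt d$, no valid procedure has a better exponent. Validity turns out to have a price. For Lipschitz densities and $d\ge18$, the critical smoothness for root-$n$ inference is exactly $d/3$. It falls to $d/4$ if coverage is demanded only for Lipschitz densities.
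\end{abstract}

\section{Introduction}

An observational study cannot exclude hidden confounders, so its conclusions should come with a sensitivity analysis. In the marginal sensitivity model (MSM) of Tan \cite{tan}, hidden confounders move the odds of treatment by at most a factor $\Lambda$. The average treatment effect (ATE) then lies in an interval whose endpoints were characterized by Dorn and Guo \cite{dg}.

Dorn, Guo and Kallus \cite{dgk} estimate these endpoints with their doubly-valid/doubly-sharp (DVDS) estimators, which combine a propensity score, a transformed-outcome regression and a quantile regression. Errors in the quantile regression push the estimates outward. As a result, the DVDS confidence limits need no smoothness of the quantile or of the outcome density. The outward bias, however, is of the order of the squared quantile error. For a $\gamma$-H\"older quantile this is at best $n^{-2\gamma/(2\gamma+d)}$ \cite{stone,chaudhuri}, so the efficiency theorem of \cite{dgk} needs $\gamma>d/2$.

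Subtracting an estimate of the bias endangers validity, since one may subtract too much. This paper determines how much can safely be removed.
\begin{enumerate}
\item \textbf{Faster rates with validity intact}:\quad We give a correction whose confidence limits are uniformly valid over laws with a bounded outcome density. If the quantile is $\gamma$-H\"older and the density is $s$-H\"older in the outcome, the error exponent improves from $\min\{1/2,2\gamma/(2\gamma+d)\}$ to
\begin{equation}\label{eq:kstar}
\kappa^*=\min\Big\{\frac12,\ \frac{2\gamma}{\gamma+d},\ \frac{(2+s)\gamma}{2\gamma+d}\Big\}.
\end{equation}
The estimator is efficient when $\gamma>\max\{d/3,d/(2+2s)\}$. The density may be discontinuous in the covariates, and the other two nuisances may be learned by any method.
\item \textbf{Optimality}:\quad No uniformly valid confidence limit improves on $\kappa^*$, even with a known propensity score. For the middle term we prove this under a condition that holds whenever $\gamma\ge2+\sqrt d$.
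\item \textbf{The price of validity}:\quad The middle term is caused by the coverage requirement. If coverage is required only for $s$-H\"older densities, the critical smoothness is $d/(2+2s)$. For $s\le1/2$ the stronger guarantee leaves the critical smoothness unchanged. For $s>1/2$ and $d\ge18$ it raises it to $d/3$.
\end{enumerate}

One-sided robustness has been extended to other estimands by Dorn and Yap \cite{dy} and by Ji, Lei and Spector \cite{jls}. These works, and recent efficient estimators of related quantities \cite{skk,ply,eg}, use first-order corrections. Our correction follows the second-order methods of \cite{br,robins,lmnr}, which give the threshold $d/4$ for quadratic and doubly robust functionals; see \cite{zlz,bjnw} for recent extensions. Multiplying independent nuisance estimates, as we do, is the device of \cite{nr}. Requiring coverage on a large class and measuring length on a small one is the framework of Cai and Low \cite{cl}, and the use of a preliminary test in that framework appears in \cite{hn}. Our main lower bound uses the second moment method \cite{is} to hide a thin feature along a random surface, a problem related to filament detection \cite{adh}. The bound for the last term of \eqref{eq:kstar} adapts the moment matching of \cite{lns}. To our knowledge, the multiscale test that certifies the correction and the lower bound for valid procedures are new.

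Section \ref{sec:setup} states the problem and Section \ref{sec:est} defines the estimators. Sections \ref{sec:point} and \ref{sec:inf} treat estimation and inference, and Section \ref{sec:disc} lists what remains open. The appendix contains the proofs.

\section{Sensitivity model and problem statement}\label{sec:setup}

We observe $n$ independent copies of $O=(X,Y,Z)\sim P$, with covariates $X\in[0,1]^d$, a binary treatment $Z$ and outcome $Y=Y(Z)$. The MSM posits an unobserved $U$ such that $Z$ is independent of $(Y(0),Y(1))$ given $(X,U)$, and the odds of treatment given $(X,U)$ are within a factor $\Lambda$ of the odds given $X$. Fix $\Lambda>1$ and put $\tau=\Lambda/(\Lambda+1)$ and $c_\Lambda=\Lambda-\Lambda^{-1}$.

Let $e(x)=P(Z=1\mid X=x)$. Let $F(\cdot\mid x,z)$ be the conditional distribution function of $Y$, with $\tau$-quantile $Q_+(x,z)$ and $(1-\tau)$-quantile $Q_-(x,z)$. Define
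\[
\ell(y,q)=\Lambda^{-1}y+(1-\Lambda^{-1})q+c_\Lambda\{y-q\}_+,\qquad
\varrho_+(x,z;\hat Q_+)=\int\ell(y,\hat Q_+(x,z))\,dF(y\mid x,z),
\]
and $\rho_+=\varrho_+(\cdot\,;Q_+)$. By \cite[Proposition 3]{dgk}, the sharp upper bound on $\E[Y(1)]$ is
\[
\psi_1^+=\E[ZY+(1-Z)\rho_+(X,1)].
\]
With $\hat w=(1-\hat e)/\hat e$, the DVDS score for this bound is
\[
\hat\phi_1^+=ZY+(1-Z)\hat\rho_+(X,1)+Z\hat w(X)\{\ell(Y,\hat Q_+(X,1))-\hat\rho_+(X,1)\}.
\]
Quantities marked ``$-$'' are obtained by applying the same definitions to $-Y$ and changing the sign. Those with subscript $0$ are obtained by replacing $Z$ with $1-Z$. The sharp ATE bounds are $\psi_\ATE^\pm=\psi_1^\pm-\psi_0^\mp$ \cite[Theorem 2]{dg}, with scores $\hat\phi_\ATE^\pm=\hat\phi_1^\pm-\hat\phi_0^\mp$. At the true nuisances we write $\phi_\ATE^\pm$. After centering, this is the efficient influence function found in \cite[Theorem 2]{dgk}.

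We fix a known constant $L\ge2$. Coverage will be required under the first condition below, and accuracy under both.

\begin{condition}[Primitives]\label{c:prim}
$X$ has a density between $1/L$ and $L$, $1/L\le e\le1-1/L$, and $\E[|Y|^3\mid X,Z]\le L$. Each $F(\cdot\mid x,z)$ has a density $f(\cdot\mid x,z)\le L$.
\end{condition}

\begin{condition}[Smoothness]\label{c:smooth}
For some $s\in(0,1]$ and $\gamma>0$, and all $x,z$:
(a) $|f(y\mid x,z)-f(y'\mid x,z)|\le L|y-y'|^s$;
(b) $Q_\pm(\cdot,z)\in\mathcal H^\gamma(L)$, and $f(y\mid x,z)\ge1/L$ when $|y-Q_\pm(x,z)|\le1/L$.
\end{condition}

\noindent\textbf{Notations}. $\mathcal H^\gamma(L)$ consists of the functions whose partial derivatives up to order $r=\lceil\gamma\rceil-1$ are bounded by $L$, those of order $r$ being $(\gamma-r)$-H\"older with constant $L$. We write $\|\cdot\|_2$ for the $L^2$ norm under Lebesgue measure in $x$, summed over $z$ where relevant. In our upper bounds $P$ may change with $n$ while the constants stay fixed, so the conclusions are uniform.

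\section{The corrected DVDS estimators}\label{sec:est}

Reserve a training fold of size $n_1$, where $n/\log n\le n_1=o(n)$. Let $\P_n$ be the average over the other observations.

\begin{condition}[Nuisance estimators]\label{c:nuis}
$\hat e,\hat\rho_\pm,\hat Q_\pm$ are computed from the training fold, $1/L\le\hat e\le1-1/L$, and $\hat\rho_\pm,\hat Q_\pm$ are bounded by a constant.
\end{condition}

We describe the estimator of $\psi_1^+$; the others follow by symmetry and subtraction. Write $q=\hat Q_+(\cdot,1)$ and $W=Z\hat w(X)$. The idea is that \emph{every} shift $q+\bar\theta$ of the quantile gives a valid bound. We estimate the bound at a shift $\bar\theta$ that is the expectation of a heavily undersmoothed estimator. This shift is unknown, but a quadratic function of it can be estimated without bias. A test then checks that the quadratic approximation is adequate.

\subsection{Scales and pilot quantile}

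Choose a target exponent $\kappa$ and a slack $\epsilon$ with
\begin{gather}
\frac{2\gamma}{2\gamma+d}<\kappa\le\min\Big\{\frac{2\gamma}{\gamma+d},\ \frac{(2+\min\{s,1/2\})\gamma}{2\gamma+d}\Big\},\label{eq:kappa}\\
0<\epsilon<\frac s{12}\Big(1-\frac{\kappa d}{2\gamma}\Big).\label{eq:eps}
\end{gather}
Put $\zeta=n^\epsilon$ and $J=\lceil\gamma/(d\epsilon)\rceil$. Form $2J+3$ disjoint blocks of size $N\asymp n$ from the observations outside the training fold. Let $\beta_0,\dots,\beta_J$ be equally spaced from $1/(2\gamma+d)$ to $\kappa/(2\gamma)$. Let $h_j$ be the largest power of $1/2$ not exceeding $n^{-\beta_j}$, and set
\[
t_j=h_j^\gamma,\qquad m_j=Nh_j^d,\qquad\lambda_j=\zeta m_j^{-1/2}.
\]

A \emph{level-$j$ cube} is a dyadic cube of side $h_j$. Let $p$ be an orthonormal basis of the polynomials of degree at most $r$ on $[0,1]^d$. On a level-$j$ cube $C$ with lower corner $x_C$, put $p_j(x)=p((x-x_C)/h_j)$. Let $V_j$ be the space of functions that are a linear combination of $p_j$ on each level-$j$ cube. For $v\in V_j$, let $|v|_C$ be the Euclidean norm of its coefficient vector on $C$. Call $v=(v_1,\dots,v_J)$ \emph{admissible} if $v_j\in V_j$ and $|v_j|_C\le\lambda_j$ for all $j$ and $C$.

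The \emph{pilot quantile} minimizes the training sum of $Z\ell(Y,q(X))$ over $q\in V_0$ with $|q|_C\le L$ for all $C$. This is local polynomial quantile regression \cite{chaudhuri}. Our accuracy results use this choice of $q$. Our validity results allow any choice.

\subsection{A quadratic correction}

Put $A=\tau-\I\{Y\le q(X)\}$ and $B_j=\I\{|Y-q(X)|\le\lambda_j\}/(2\lambda_j)$. For each level-$j$ cube $C$, average $h_j^{-d}\I\{X\in C\}WB_jp_j(X)p_j(X)^\top$ over the first block. Let $\Omega_C$ be the inverse of this matrix if its eigenvalues are at least $1/(2L^4)$, and zero otherwise.

Build $\hat\theta_j\in V_j$ for $j=1,\dots,J$ in turn, using a fresh block each time. Its coefficient on $C$ is the block average of
\begin{equation}\label{eq:step}
\Omega_C\,h_j^{-d}\,\I\{X\in C\}\,p_j(X)\,W\Big\{A-\sum_{i<j}B_i\hat\theta_i(X)\Big\},
\end{equation}
projected onto the ball of radius $\lambda_j$. This coarse-to-fine pass resembles cascadic multigrid \cite{bd}. Each $\hat\theta_i$ is multiplied by a kernel whose bandwidth matches its noise level, so $B_i\hat\theta_i$ stays bounded.

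Repeat the pass on $J$ further blocks to obtain $\hat\theta'$. With $\P_N$ the average over one more block, define
\begin{gather*}
\hat\Delta=c_\Lambda\,\P_N\Big[W\Big\{-A\sum_j\hat\theta_j+\frac12\sum_{i,j}B_{i\wedge j}\hat\theta_i\hat\theta_j'\Big\}\Big]+\zeta^2n^{-\kappa}R(\hat\theta,\hat\theta'),\\
R(v,v')=1+\sum_jt_j^{-2}\int v_jv_j'\,dx.
\end{gather*}
Sums over levels start at $1$. The first term of $\hat\Delta$ estimates the quadratic approximation. The second is a safety margin for its error.

\subsection{Certifying the correction}

For admissible $v$, write $q_i=q+v_1+\dots+v_i$. For $1\le i\le j\le J$, define
\[
K_{ij}(O;v)=W\int\big[\I\{Y\le q_{i-1}(X)+uv_i(X)\}-\I\{Y\le q_{i-1}(X)\}-uB_iv_i(X)\big]\,\pi_{ij}(du),
\]
where $\pi_{ij}$ is the point mass at $1$ if $i<j$ and is uniform on $[0,1]$ if $i=j$.

Divide the remaining block into $\lceil\log^2n\rceil$ pairs of equal batches. Each batch gives a function $\hat k\in V_j$, whose coefficient on a level-$j$ cube $C'$ is the batch average of $h_j^{-d}\I\{X\in C'\}p_j(X)K_{ij}$. For a level-$i$ cube $C$, let $\hat T_{ijC}(v)$ be the median over pairs of $h_i^{-d}\int_C\hat k\hat k'\,dx$, a median-of-means estimate \cite{ny}. Set $I=1$ if
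\begin{equation}\label{eq:test}
\hat T_{ijC}(v)\le\zeta\big\{\lambda_i^{2s}|v_i|_C^2+(m_im_j)^{-1/2}|v_i|_C\big\}
\end{equation}
for all $i\le j$, all level-$i$ cubes $C$, and all admissible $v$ with coefficients in $n^{-2}\mathbb Z$. Otherwise set $I=0$. Only the coefficients of the $i$ cubes containing $C$ enter \eqref{eq:test}, so there are polynomially many distinct inequalities. The corrected estimator is
\[
\hat\psi_1^+=\P_n\hat\phi_1^++I\hat\Delta .
\]

\section{Theory for estimation}\label{sec:point}

For every data set, $|\hat\Delta|=O(\lambda_J)\to0$. The corrected estimators therefore have the same probability limits as the DVDS estimators $\P_n\hat\phi^\pm_\ATE$, and so keep the double sharpness and double validity of \cite[Theorem 1]{dgk}. What changes is the rate.

\begin{theorem}[Rate and efficiency]\label{t:rate}
Assume Conditions \ref{c:prim}--\ref{c:nuis} and use the pilot quantiles. Put $r_n=\|\hat e-e\|_2\max_\pm\|\hat\rho_\pm-\rho_\pm\|_2$. Then
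\[
\hat\psi^\pm_\ATE-\psi^\pm_\ATE=O_P(n^{-1/2}+n^{-\kappa+5\epsilon}+r_n).
\]
Suppose also that $\kappa-5\epsilon>1/2$, that $\hat e$ and $\hat\rho_\pm$ are $L^2$-consistent, and that $r_n=o_P(n^{-1/2})$. Then
\[
\hat\psi_\ATE^\pm=\frac1n\sum_{k=1}^n\phi_\ATE^\pm(O_k)+o_P(n^{-1/2}).
\]
\end{theorem}

The largest $\kappa$ in \eqref{eq:kappa} satisfies $\min\{\kappa,1/2\}=\kappa^*$. Indeed, $\frac52\gamma/(2\gamma+d)$ is at least $2\gamma/(\gamma+d)$ for $\gamma\le d/3$ and exceeds $1/2$ for $\gamma>d/3$. One can arrange $\kappa-5\epsilon>1/2$ exactly when $\gamma>\max\{d/3,d/(2+2s)\}$. The conditions on the rates of $\hat e$ and $\hat\rho_\pm$ are those of \cite[Theorem 2]{dgk}.

\section{Theory for inference}\label{sec:inf}

\subsection{Validity}

We keep the DVDS standard errors: $\hat\sigma_\pm^2$ is the sample variance of $\hat\phi^\pm_\ATE$ outside the training fold, divided by $n-n_1$. We state results for upper limits, since lower limits are symmetric.

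\begin{theorem}[Valid inference]\label{t:valid}
Assume Conditions \ref{c:prim} and \ref{c:nuis}, and one of the following:
\begin{enumerate}
\item[(a)] $r_n=o_P(n^{-1/2})$;
\item[(b)] $\|\hat e-e\|_2\,\|\hat\rho_\pm-\varrho_\pm(\cdot\,;\hat Q_\pm)\|_2=o_P(n^{-1/2})$ and $\|\hat e-e\|_2=O_P(n^{-\kappa/4})$.
\end{enumerate}
Then for $\alpha\in(0,1)$, with $z_{1-\alpha}$ the standard normal quantile,
\[
\liminf_{n\to\infty}\P(\psi_\ATE^+\le\hat\psi_\ATE^++z_{1-\alpha}\hat\sigma_+)\ge1-\alpha .
\]
Under the conditions for efficiency in Theorem \ref{t:rate}, the coverage tends to $1-\alpha$.
\end{theorem}

Condition \ref{c:smooth} is absent from the coverage bound. The values of $\gamma$ and $s$ given to the procedure may be wrong, and $\hat Q_\pm$ need not converge. Option (b) is the product condition of \cite[Theorem 4]{dgk} together with an extra rate for $\hat e$, which is about $n^{-1/8}$ when $\kappa$ is near $1/2$.

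\subsection{Optimality}

Let $\mathcal V$ be the set of laws that satisfy Condition \ref{c:prim} and have uniform $X$ and $e\equiv1/2$. Let $\mathcal S\subset\mathcal V$ consist of those that also satisfy Condition \ref{c:smooth}. Call an upper limit $U_n$ \emph{valid} on a class if $\liminf_n\inf_PP(\psi^+_\ATE\le U_n)\ge1-\alpha$, with the infimum over that class.

Take $\hat e=e$ in Theorems \ref{t:rate} and \ref{t:valid}. For any $\epsilon>0$, this gives a limit that is valid on $\mathcal V$ and overshoots by $O_P(n^{-\kappa^*+\epsilon})$ on $\mathcal S$. The next result is the converse. From here on, $L$ is at least a constant depending only on $\Lambda$.

\begin{theorem}[Lower bounds]\label{t:lower}
The bound
\[
\liminf_{n\to\infty}\ \sup_{P\in\mathcal S}P(U_n\ge\psi_\ATE^++n^{-\kappa'-\epsilon})\ge1-\alpha\qquad\text{for all }\epsilon>0
\]
holds in each of the following cases:
\begin{enumerate}
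\item[(i)] $U_n$ is valid on $\mathcal S$, and $\kappa'=\min\{1/2,\,(2+s)\gamma/(2\gamma+d)\}$;
\item[(ii)] $U_n$ is valid on $\mathcal V$, $\kappa'=2\gamma/(\gamma+d)$, and
\begin{equation}\label{eq:dim}
(d+1)\gamma^2\ge d(3\gamma+d).
\end{equation}
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:dim} holds if $\gamma\ge2+\sqrt d$. To understand (ii), dig a trench of width $t$ in the outcome density along the graph of the quantile. This raises the sharp bound by order $t^2$. The graph can move by $t$ independently on cubes of side $t^{1/\gamma}$, and the trench above such a cube affects about $nt^{1+d/\gamma}$ observations. This number is below one when $t<n^{-\gamma/(\gamma+d)}$. Pairs of nearby observations could still reveal the trench. The proof defeats them by randomizing the slope of the quantile at many scales, which is where \eqref{eq:dim} enters.

\subsection{The price of validity}

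The trench is not H\"older continuous with a fixed constant. If such densities need not be covered, the obstruction disappears.

\begin{theorem}[Validity for H\"older densities only]\label{t:relaxed}
Omit the test, set $I=1$, and replace \eqref{eq:kappa} by
\[
\frac{2\gamma}{2\gamma+d}<\kappa<\min\Big\{\frac{2\gamma}d,\ \frac{(2+s)\gamma}{2\gamma+d}\Big\}.
\]
Then Theorem \ref{t:rate} still holds. Theorem \ref{t:valid} with option (a) also holds, provided Condition \ref{c:smooth}(a) is added to its hypotheses.
\end{theorem}

Call $\gamma_c$ the \emph{critical smoothness} if valid limits with $U_n-\psi_\ATE^+=O_P(n^{-1/2})$ uniformly on $\mathcal S$ exist for $\gamma>\gamma_c$ and do not exist for $\gamma<\gamma_c$.

\begin{corollary}\label{cor}
For validity on the laws in $\mathcal V$ that satisfy Condition \ref{c:smooth}(a), $\gamma_c=d/(2+2s)$. For validity on all of $\mathcal V$, $\gamma_c=\max\{d/3,\,d/(2+2s)\}$, provided $s\le1/2$ or $d\ge18$.
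\end{corollary}

For example, take Lipschitz densities, $d\ge18$ and $d/4<\gamma<d/3$. The sharp bounds can be estimated efficiently, but no root-$n$ confidence limit is uniformly valid over bounded densities.

\section{Discussion}\label{sec:disc}

The $n^{-1/4}$ quantile rate is not needed to combine efficiency with validity, but validity does limit how far it can be relaxed. Some cases remain open. For $s>1/2$ and $d\le17$, we only locate the critical smoothness for validity on $\mathcal V$ in $[d/(2+2s),d/3]$. We do not treat $\gamma=\gamma_c$, subpolynomial factors, or binary outcomes. Our conditions on the covariates and on boundedness are stronger than those of \cite{dgk}. Finally, the estimator is designed to establish rates: it is tuned to $(\gamma,s)$, and the test \eqref{eq:test} is too expensive for practical use as written.

\appendix
\section{Proofs}

Throughout, $n$ is large. The symbol $\lesssim$ hides constants and powers of $\log n$ that depend only on fixed parameters. ``With high probability'' means with probability tending to one.

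\subsection{Preparation}

We work with $\psi_1^+$ and drop the sign and the argument $z=1$. Conditions \ref{c:prim} and \ref{c:nuis} are in force. Except in Lemma \ref{l:pilot}, expectations are conditional on the training fold.

Let $\nu(dx)=\hat w(x)P(X\in dx,Z=1)$. Its density lies between $L^{-3}$ and $L^2$. Put
\[
a(x)=\tau-F(q(x)\mid x),\qquad b_j(x)=\E[B_j\mid X=x,Z=1]\le L,
\]
and define the excess loss by
\[
\Ex(x,y)=\E[\ell(Y,y)\mid X=x,Z=1]-\rho(x)=c_\Lambda\int_{Q(x)}^y\{F(u\mid x)-\tau\}\,du .
\]
For a function $g$, write $\Ex(g)=\int\Ex(x,g(x))\,d\nu$. As a function of $y$, $\Ex(x,y)$ is nonnegative and has a $c_\Lambda L$-Lipschitz derivative. Hence
\begin{equation}\label{eq:self}
c_\Lambda\{F(y\mid x)-\tau\}^2\le2L\,\Ex(x,y),\qquad\text{and $y\mapsto\Ex(x,y)^{1/2}$ is uniformly Lipschitz.}
\end{equation}
With $w=(1-e)/e$, direct calculation gives
\begin{equation}\label{eq:decomp}
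\hat\psi_1^+-\psi_1^+=(\P_n-P)\hat\phi_1^++\E[Z(\hat w-w)(\rho-\hat\rho)]+\Ex(q)+I\hat\Delta .
\end{equation}

Define
\[
\Gamma(v,v')=c_\Lambda\int\Big\{-a\sum_jv_j+\frac12\sum_{i,j}b_{i\wedge j}v_iv_j'\Big\}\,d\nu,
\]
and abbreviate $\Gamma(v)=\Gamma(v,v)$ and $R(v)=R(v,v)$. Let $\G$ be generated by the training fold, the first block and the test block. Put $\theta_j=\E[\hat\theta_j\mid\G]$. Then $\theta$ is admissible. Since $\hat\theta$ and $\hat\theta'$ are independent and identically distributed given $\G$,
\begin{equation}\label{eq:mean}
\E[\hat\Delta\mid\G]=\Gamma(\theta)+\zeta^2n^{-\kappa}R(\theta).
\end{equation}

The definitions and \eqref{eq:eps} give $t_0\asymp m_0^{-1/2}$, $t_J^2\asymp n^{-\kappa}$, $t_{j-1}\lesssim\zeta t_j$, $(m_j\lambda_j)^{-1}\le\lambda_J$ and $\zeta^5\lambda_J^s\le1$. Also $\lambda_{j-1}/\lambda_j$ tends to zero polynomially. For $0\le j\le J$,
\begin{align}
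\lambda_j^st_j^2&\lesssim\zeta n^{-\kappa},\qquad\text{and hence}\quad\zeta\lambda_j^st_j\lesssim t_J,\label{eq:N1}\\
t_j^{3/2}m_j^{-1/2}&\lesssim n^{-\kappa}.\label{eq:N2}
\end{align}
Indeed, $\lambda_j^st_j^2$ and $t_j^{3/2}m_j^{-1/2}$ are monotone in $j$, so only the endpoints need checking. At $j=0$, use $t_0^{2+s}\lesssim n^{-\kappa}$ and $t_0^{5/2}\lesssim n^{-\kappa}$, respectively. At $j=J$, use $\lambda_J\le1$ and $m_Jt_J\gtrsim1$, respectively.

\begin{lemma}[Certificate]\label{l:cert}
With high probability, $I=1$ implies
\begin{equation}\label{eq:cert}
\Big|\Ex\Big(q+\sum_jv_j\Big)-\Ex(q)-\Gamma(v)\Big|\lesssim\zeta^{3/2}n^{-\kappa}R(v)\qquad\text{for all admissible }v.
\end{equation}
Under Condition \ref{c:smooth}(a), \eqref{eq:cert} always holds, and $I=1$ with high probability.
\end{lemma}

\begin{proof}
Let $k_{ij}(x)$ be $\E[K_{ij}\mid X=x]$ times the density of $X$. We have
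\[
\Ex(q_j)-\Ex(q_{j-1})=c_\Lambda\int v_j\int_0^1\{F(q_{j-1}+uv_j\mid x)-\tau\}\,du\,d\nu .
\]
Telescope the term in braces through $q,q_1,\dots,q_{j-1}$ and sum over $j$. This gives
\begin{equation}\label{eq:rem}
\Ex(q_J)-\Ex(q)-\Gamma(v)=c_\Lambda\sum_{i\le j}\int v_jk_{ij}\,dx .
\end{equation}

Let $\Pi_j$ be the Lebesgue projection onto $V_j$. Fix $i,j,C,v$, and put
\[
T=h_i^{-d}\int_C(\Pi_jk_{ij})^2\,dx,\qquad u_C=(m_im_j)^{-1/2}|v_i|_C .
\]
The cube $C$ contains $M=m_i/m_j$ level-$j$ cubes. Stack the coefficients of $\hat k$ on these cubes into a vector $\hat z$, with mean $z$ and covariance $\Sigma$. Then $T=|z|^2/M$. The density bound and $|v_i|_C\le\lambda_i$ give $\E[K_{ij}^2\mid X]\lesssim|v_i|_C$ on $C$. The second moment matrix of one summand of $\hat z$ is block diagonal, so $\|\Sigma\|_{\rm op}\lesssim|v_i|_C/m_j$. The statistic $\hat z^\top\hat z'/M$ from one pair of batches therefore has mean $T$ and variance
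\[
M^{-2}\{\operatorname{tr}\Sigma^2+2z^\top\Sigma z\}\lesssim u_C^2+u_CT .
\]
Apply Chebyshev's inequality to each pair and Hoeffding's inequality to the median. With probability at least $1-e^{-(\log n)^2/8}$,
\begin{equation}\label{eq:mom}
|\hat T_{ijC}(v)-T|-T/2\lesssim u_C .
\end{equation}
By a union bound, with high probability \eqref{eq:mom} holds for every statistic in the test.

Suppose this event occurs and $I=1$. Summing over $C$ gives, for $v$ on the grid,
\[
\|\Pi_jk_{ij}\|_2^2\lesssim\zeta\{\lambda_i^{2s}\|v_i\|_2^2+(m_im_j)^{-1/2}\|v_i\|_2\}.
\]
Now $v_j\in V_j$, $\|v_j\|_2\le t_jR(v)^{1/2}$ and $R(v)\ge1$. By Cauchy--Schwarz,
\[
\Big|\int v_jk_{ij}\,dx\Big|\lesssim\zeta^{1/2}R(v)\{\lambda_i^st_it_j+t_jt_i^{1/2}(m_im_j)^{-1/4}\}.
\]
Since $t_j\le t_i$, the terms in braces are at most $\lambda_i^st_i^2$ and $(t_it_j)^{3/4}(m_im_j)^{-1/4}$. Thus \eqref{eq:N1}, \eqref{eq:N2} and \eqref{eq:rem} give \eqref{eq:cert} on the grid. For general $v$, round the coefficients toward zero. This changes the left side of \eqref{eq:cert} by $O(n^{-2})$ and does not increase $R(v)$.

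Under Condition \ref{c:smooth}(a), $|k_{ij}|\lesssim\lambda_i^s|v_i|$, because every outcome value involved is within $O(\lambda_i)$ of $q(x)$. Then \eqref{eq:cert} follows from \eqref{eq:rem} and \eqref{eq:N1} alone. Also $T\lesssim\lambda_i^{2s}|v_i|_C^2$, so \eqref{eq:mom} implies \eqref{eq:test}.
\end{proof}

\begin{lemma}[Variance]\label{l:var}
$\operatorname{Var}(\hat\Delta\mid\G)\lesssim(\|a\|_2^2+\lambda_J)/n$.
\end{lemma}

\begin{proof}
Condition on $\G$. The terms averaged by $\P_N$ are $O(\lambda_J)$, so that block contributes $O(\lambda_J^2/n)$. It remains to bound the variance of $\Gamma(\hat\theta,\hat\theta')+\zeta^2n^{-\kappa}R(\hat\theta,\hat\theta')$. We use the Efron--Stein inequality.

Replace one observation $O$ in the block for $\hat\theta_j$ by an independent copy $O^*$. For $l\ge j$, let $U_l(x)$ be the norm of the change in the coefficient of $\hat\theta_l$ on the level-$l$ cube containing $x$. The quantity of interest changes by
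\begin{equation}\label{eq:change}
\lesssim\sum_{l\ge j}\int(|a|+\zeta^2\lambda_J)\,U_l\,dx .
\end{equation}

Fix a function $0\le g\le1$, and let $\bar g_l$ denote its averages over level-$l$ cubes. The factors $\Omega_C$, $p_j$, $W$ and the braces in \eqref{eq:step} are bounded, and projection onto a ball is $1$-Lipschitz. Hence $\int gU_j\lesssim\{\bar g_j(X)+\bar g_j(X^*)\}/N$, and so $\E(\int gU_j)^2\lesssim\|g\|_2^2/N^2$. For $l>j$,
\[
\int gU_l\lesssim\sum_{i=j}^{l-1}\big(\text{average of }ZB_i\,\bar g_l(X)U_i(X)\text{ over the block for }\hat\theta_l\big).
\]
Given the earlier blocks and $O^*$, the $i$th average has mean $\lesssim\int\bar g_lU_i=\int gU_i$. Its variance is
\[
\lesssim(N\lambda_i)^{-1}\int U_i^2\le(m_i\lambda_i)^{-1}\Big(\int U_i\Big)^2 .
\]
Both statements use that $U_i$ is constant on level-$i$ cubes. Therefore
\[
\E\Big(\int gU_l\Big)^2\lesssim\sum_{i=j}^{l-1}\Big\{\E\Big(\int gU_i\Big)^2+\lambda_J\,\E\Big(\int U_i\Big)^2\Big\}.
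\]
Induction on $l$ with $g=1$ gives $\E(\int U_l)^2\lesssim N^{-2}$. Induction with $g=|a|$ then gives $\E(\int|a|U_l)^2\lesssim(\|a\|_2^2+\lambda_J)/N^2$. Since $\zeta^4\lambda_J\le1$, the mean square of \eqref{eq:change} obeys the same bound. The blocks for $\hat\theta'$ are treated identically. Summing over the $2JN$ observations finishes the proof.
\end{proof}

\begin{lemma}[One-sided expansion]\label{l:exp}
Put $\bar\theta=I\sum_j\theta_j$ and $D=\Ex(q+\bar\theta)+I\zeta^2n^{-\kappa}R(\theta)\ge0$. For every fixed $\eta>0$,
\[
|\Ex(q)+I\hat\Delta-D|\le\eta D+o_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
The left side vanishes if $I=0$, so let $I=1$. By \eqref{eq:mean} and Lemma \ref{l:cert}, with high probability $|\Ex(q)+\E[\hat\Delta\mid\G]-D|\lesssim\zeta^{-1/2}D$.

By \eqref{eq:self} and $\|\bar\theta\|_\infty\lesssim\lambda_J$, we have $\|a\|_2^2\lesssim D+\lambda_J^2$. Lemma \ref{l:var} and Chebyshev's inequality then give $|\hat\Delta-\E[\hat\Delta\mid\G]|\le\xi_n\{(D+\lambda_J)/n\}^{1/2}$, where $\xi_n$ is $O_P$ of a power of $\log n$. This is at most $\eta D/2+\xi_n^2/(2\eta n)+\xi_n(\lambda_J/n)^{1/2}$, and the last two terms are $o_P(n^{-1/2})$.
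\end{proof}

\begin{lemma}[Pilot]\label{l:pilot}
Under Condition \ref{c:smooth}, the pilot satisfies $\|q-Q\|_\infty\lesssim t_0$ with high probability.
\end{lemma}

\begin{proof}
Fix a level-$0$ cube $C$. For a candidate polynomial $v$, put $g_v=\I\{X\in C\}Z\{\ell(Y,v(X))-\ell(Y,Q(X))\}$. These variables are uniformly bounded. The upper and lower density bounds give $\E g_v\asymp\int_C(v-Q)^2dx$ and $\E g_v^2=O(\E g_v)$.

Apply Bernstein's inequality on a $1/n$-net of coefficients, and use that $g_v$ is Lipschitz in them. With high probability, for all $C$ and $v$, the training sum of $g_v$ is within $n_1\E g_v/2+O(\log n)$ of $n_1\E g_v$.

The Lebesgue projection $v^\circ$ of $Q$ onto $V_0$ is a candidate, and $\|v^\circ-Q\|_\infty\lesssim t_0$. Comparing $q$ with $v^\circ$ gives $h_0^{-d}\int_C(q-Q)^2dx\lesssim t_0^2+(n_1h_0^d)^{-1}\lesssim t_0^2$. Hence $|q-v^\circ|_C\lesssim t_0$.
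\end{proof}

\begin{lemma}[Accuracy of the mean shift]\label{l:acc}
Assume Condition \ref{c:smooth} and use the pilot. Put $g_j=Q-q-\sum_{i\le j}\theta_i$. With high probability, $\|g_j\|_\infty\lesssim t_j$ and $\|\theta_j\|_\infty\lesssim\zeta t_j$ for all $j$.
\end{lemma}

\begin{proof}
On the event of Lemma \ref{l:pilot}, $b_j\ge1/L$ and $\|a\|_\infty\lesssim t_0$. For a level-$j$ cube $C$, the matrix $M_C=h_j^{-d}\int_Cb_jp_jp_j^\top d\nu$ then has eigenvalues at least $L^{-4}$. By Bernstein's inequality, with high probability
\[
\|\Omega_CM_C-\mathrm{Id}\|_{\rm op}\lesssim(m_j\lambda_j)^{-1/2}\le\lambda_J^{1/2}\qquad\text{for all }j\text{ and }C.
\]
Condition on $\G$ and assume these events.

Given the earlier steps, the average of \eqref{eq:step} has mean of norm $\lesssim\lambda_{j-1}$, which is below $\lambda_j/2$. It is a sum of independent terms of size $O(1/m_j)$ with total variance $O(1/m_j)$. By Bernstein's inequality, it leaves the ball of radius $\lambda_j$ with probability smaller than any power of $1/n$. It is also $O(n)$ surely. So, up to $O(n^{-2})$, the coefficient of $\theta_j$ on $C$ is
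\[
\Omega_Ch_j^{-d}\int_Cp_j\Big(a-\sum_{i<j}b_i\theta_i\Big)d\nu .
\]

We now use induction, starting from $\|g_0\|_\infty\lesssim t_0$. With $b(x)=f(q(x)\mid x)$,
\[
a-\sum_{i<j}b_i\theta_i-b_jg_{j-1}=(a-bg_0)+\sum_{i<j}(b-b_i)\theta_i+(b-b_j)g_{j-1}.
\]
We have $|a-bg_0|\lesssim t_0^{1+s}$ and $|b-b_i|\lesssim\lambda_i^s$. By the induction hypothesis and \eqref{eq:N1}, the right side is $\lesssim t_J$ in absolute value.

Let $\Pi_j^*$ be the projection onto $V_j$ in $L^2(b_j\,d\nu)$. It is bounded in the supremum norm because the $M_C$ are well conditioned. We have shown that
\[
\|\theta_j-\Pi_j^*g_{j-1}\|_\infty\lesssim\lambda_J^{1/2}t_{j-1}+t_J\lesssim t_j .
\]
Thus $\|\theta_j\|_\infty\lesssim t_{j-1}\lesssim\zeta t_j$. Finally, $Q-g_{j-1}\in V_j$, so $g_{j-1}-\Pi_j^*g_{j-1}=Q-\Pi_j^*Q$. This has supremum norm $\lesssim t_j$ by Taylor's theorem, and hence $\|g_j\|_\infty\lesssim t_j$.
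\end{proof}

\subsection{Proof of Theorem \ref{t:rate}}

By Lemmas \ref{l:cert} and \ref{l:acc}, with high probability $I=1$, $R(\theta)\lesssim\zeta^2$ and $\Ex(q+\bar\theta)\lesssim\|g_J\|_\infty^2\lesssim n^{-\kappa}$. So $D\lesssim\zeta^4n^{-\kappa}$. Lemma \ref{l:exp} and \eqref{eq:decomp} give
\begin{equation}\label{eq:final}
\hat\psi_1^+-\psi_1^+=(\P_n-P)\hat\phi_1^++O_P(r_n+n^{-\kappa+5\epsilon})+o_P(n^{-1/2}).
\end{equation}
The score has a bounded second moment, which proves the rate.

Under the additional hypotheses, $\hat\phi_1^+-\phi_1^+\to0$ in $L^2(P)$ in probability. Here we use Lemma \ref{l:pilot} and the conditional moment bound. By Chebyshev's inequality we may replace $\hat\phi_1^+$ by $\phi_1^+$ in \eqref{eq:final}. Since $n_1=o(n)$, we may also replace $\P_n$ by the full-sample average. Symmetry and subtraction give the claims for the ATE. \qed

\subsection{Proof of Theorem \ref{t:valid}}

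We first show that
\begin{equation}\label{eq:one}
\hat\psi_1^+-\psi_1^+\ge(\P_n-P)\hat\phi_1^+-o_P(n^{-1/2}).
\end{equation}
Under (a), this follows at once from \eqref{eq:decomp} and Lemma \ref{l:exp}.

Under (b), the second term of \eqref{eq:decomp} equals $-\E[Z(\hat w-w)\Ex(X,q(X))]+o_P(n^{-1/2})$. Put $\eta=1/(2L^2)$, so that $\{\hat w-w\}_+\le(1-2\eta)\hat w$. By \eqref{eq:self}, $\Ex(x,q)\le(1+\eta)\Ex(x,q+\bar\theta)+O(\bar\theta^2)$ pointwise. Hence
\[
\E[Z(\hat w-w)\Ex(X,q(X))]\le(1-\eta)\Ex(q+\bar\theta)+O(\|\hat e-e\|_2\|\bar\theta^2\|_2).
\]
By \eqref{eq:N2}, $\lambda_jt_j\lesssim\zeta n^{-\kappa}t_J^{-1/2}\lesssim\zeta n^{-3\kappa/4}$. It follows that
\[
\|\bar\theta^2\|_2\lesssim I\sum_j\lambda_j\|\theta_j\|_2\lesssim I\zeta n^{-3\kappa/4}R(\theta).
\]
Since $\|\hat e-e\|_2=O_P(n^{-\kappa/4})$, we get $\E[Z(\hat w-w)\Ex(X,q(X))]\le(1-\eta)D$ with high probability. Lemma \ref{l:exp} now yields \eqref{eq:one}.

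Adding the same inequality for the data $(X,-Y,1-Z)$ gives
\[
\hat\psi_\ATE^+-\psi_\ATE^+\ge(\P_n-P)\hat\phi_\ATE^+-o_P(n^{-1/2}).
\]
Given the training fold, the scores are independent and identically distributed with bounded third moment. When $Z=1$ and $X$ is fixed, $\hat\phi_\ATE^+$ increases in $Y$ with slope at least one. Also $\operatorname{Var}(Y\mid X,Z)\ge1/(12L^2)$. So the variance of the score is bounded below.

By the Berry--Esseen theorem and the weak law for the sample variance, $(\P_n-P)\hat\phi^+_\ATE/\hat\sigma_+$ is asymptotically standard normal, and $\sqrt n\,\hat\sigma_+$ is bounded above and below with high probability. The coverage bound follows. Exact coverage under the conditions for efficiency follows from \eqref{eq:final}. \qed

\subsection{Proof of Theorem \ref{t:lower}}

In this subsection the scales $h_j$ and the symbols $J,K,M,\theta,\eta$ are defined afresh. It suffices to treat small $\epsilon$, and to obtain an overshoot of $n^{-\kappa'-O(\epsilon)}$.

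\subsubsection{A family of laws}

Let $\eta=\min\{1-\tau,2\tau-1\}/4$. Let $F_0$ be the uniform law on $[-\tau,1-\tau]$ convolved with a smooth symmetric density supported in $[-\eta,\eta]$. Then $F_0(y)=\tau+y$ on $[1-2\tau-\eta,\eta]$.

Choose smooth functions $\Psi_1,\Psi_2$ supported in $[-\eta,\eta]$, each with integral zero, such that
\[
\Psi_1=1\text{ and }\Psi_2=0\text{ on }[-\eta/2,\eta/2],\qquad\int_0^\infty\Psi_1=0,\qquad\int_0^\infty\Psi_2=-1 .
\]
In all our laws, $X$ is uniform, $e\equiv1/2$, $F(\cdot\mid x,0)=F_0$, and
\begin{equation}\label{eq:family}
F(y\mid x,1)=F_0(y)-\theta(x)\Psi_1(y)+\tfrac12\theta(x)^2\Psi_2(y)+H_x'(y).
\end{equation}
Here $\theta\in\mathcal H^\gamma(o(1))$. Each $H_x$ is smooth and supported in $[-\eta/2,\eta/2]$, with $|H_x''|\le1/2$ and $H_x'(\theta(x))=0$.

Then $Q_+(x,1)=\theta(x)$, and the other three quantile functions are constant. For large $L$ the law lies in $\mathcal V$. It lies in $\mathcal S$ if the $s$-H\"older constants of the $H_x''$ are $o(1)$ uniformly.

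The perturbation $F-F_0$ integrates to zero, so it preserves the mean of $Y$. Using $\E\{Y-y\}_+=\int_y^\infty(1-F)$, we find that it changes $\rho_+(x,1)$ by
\[
c_\Lambda\Big\{\frac{\theta(x)^2}2-\int_{\theta(x)}^\infty(F-F_0)\Big\}=c_\Lambda H_x(\theta(x)).
\]
Therefore
\begin{equation}\label{eq:value}
\psi_\ATE^+=\text{constant}+\frac{c_\Lambda}2\int H_x(\theta(x))\,dx .
\end{equation}

In each case we construct two priors. Prior $0$ lives on $\mathcal S$, and prior $1$ lives on the class where $U_n$ is valid. The value \eqref{eq:value} is constant under each prior and is larger under prior $1$. We show that the total variation distance between the two mixtures tends to zero. Validity forces $U_n$ to reach the larger value with probability at least $1-\alpha-o(1)$ under mixture $1$. The same then holds under mixture $0$, and hence under some law in $\mathcal S$.

We may give the statistician a Poisson$(2n)$ sample, since it contains $n$ observations with high probability. We use the following identity. Suppose two laws have densities $1+g$ and $1+g'$ relative to a law $P_0$ with the same $X$-marginal. Then their likelihood ratios for the observations with $X\in C$ have inner product
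\begin{equation}\label{eq:pois}
\exp\Big(2n\int_{\{X\in C\}}gg'\,dP_0\Big)
\end{equation}
under $P_0$.

The \emph{core} of a cube is the concentric cube with half its side. Fix a smooth $\varphi$ that is compactly supported in $(0,1)^d$ and equals one on the core.

\subsubsection{Part (i)}

For the exponent $1/2$, take $\theta=0$. Let $H_x$ be zero under prior $0$. Under prior $1$, let it be $n^{-1/2-\epsilon}$ times a fixed even bump that is positive at $0$. By \eqref{eq:pois}, the chi-square divergence tends to zero.

For the other exponent, take a dyadic $h\asymp n^{-(1+\epsilon)/(2\gamma+d)}$, $\delta=h^\gamma/\log n$, and an integer $M>4/\epsilon$. On each cube $C$ of side $h$, put $\theta(x)=\delta v_C\varphi((x-x_C)/h)$. Under prior $i$, the $v_C$ are independent Binomial$(M,1/2)$ variables conditioned to have parity $i$. The two conditional laws share all moments of order below $M$, because $M$th differences annihilate polynomials of lower degree.

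Let $\Xi$ be smooth and compactly supported, equal to $0$ near the even integers of $[0,M]$ and to $1$ near the odd ones. Put $H_x(y)=\delta^{2+s}\Xi(y/\delta)/\log n$ for $x$ in a core, and $H_x=0$ otherwise. Both priors live on $\mathcal S$. The gap in \eqref{eq:value} is of order $\delta^{2+s}/\log n$.

On one cube, relative to the law with $v_C=0$, the density is $1+g_v$, where $g_v$ is quadratic in $v=v_C$ and $|g_v|\lesssim\delta$. By \eqref{eq:pois}, the squared $L^2$ distance between the two mixture likelihood ratios is
\[
\sum_{l\ge0}\frac{(2n)^l}{l!}\big\|\E_1g_v^{\otimes l}-\E_0g_v^{\otimes l}\big\|^2\lesssim(nh^d\delta^2)^{M/2}\lesssim n^{-\epsilon M/2}.
\]
Here $\E_i$ averages over prior $i$, and the terms with $2l<M$ vanish. The cubes are independent and number at most $n$. So the total variation distance is $\lesssim n^{1-\epsilon M/4}\to0$.

\subsubsection{Part (ii): the priors}

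Let $J=\lceil1/\epsilon\rceil$. Take dyadic $h_j\asymp n^{-\beta_j}$, with $\beta_0,\dots,\beta_J$ equally spaced from $(1+\epsilon)/(2\gamma+d)$ to $(1+\epsilon)/(\gamma+d)$. Put $\delta_j=h_j^\gamma/\log n$ and $t=n^{-\epsilon}\delta_J$. Then
\begin{equation}\label{eq:scales}
nh_0^d\delta_0^2\lesssim n^{-\epsilon},\qquad nh_J^dt\lesssim n^{-2\epsilon},\qquad(h_j/h_{j+1})^d\lesssim n^{\epsilon}.
\end{equation}

Declare all level-$0$ cubes \emph{active}. A level-$(j+1)$ cube is active if it lies in the core of an active level-$j$ cube. Let $G$ be the union of the cores of the active level-$J$ cubes. Its measure is the constant $2^{-d(J+1)}$.

Under both priors,
\[
\theta(x)=\sum_{j=0}^J\ \sum_{C\text{ active at level }j}\delta_j\,\varphi\Big(\frac{x-x_C}{h_j}\Big)\Big\{\xi_{C,0}+\xi_C^\top\frac{x-x_C}{h_j}\Big\}.
\]
The intercepts $\xi_{C,0}$ and the coordinates of the slopes $\xi_C$ are independent, with a fixed smooth density supported in $[-1,1]$. The H\"older norm of $\theta$ is $O(1/\log n)$.

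Take an even integer $M\ge\max\{d,3/\epsilon\}$. Let $\Xi$ be a small positive multiple of the $M$th derivative of a smooth compactly supported function that equals $y^M$ near $0$. Then $\Xi(0)>0$, $\Xi'(0)=0$ and $|\Xi''|\le1/2$. Under prior $i\in\{0,1\}$, put
\[
H_x(y)=i\,\I\{x\in G\}\,t^2\,\Xi\big((y-\theta(x))/t\big).
\]
Prior $0$ lives on $\mathcal S$ and prior $1$ on $\mathcal V$. The gap in \eqref{eq:value} is of order $t^2=n^{-2\gamma/(\gamma+d)-O(\epsilon)}$.

\subsubsection{Part (ii): reduction to a second moment}

Let $P_0$ be the law with $\theta=0$ and $H_x=0$. The densities relative to $P_0$ are $1+g_\theta+ik_\theta$, where
\[
g_\theta=z(-\theta\Psi_1'+\theta^2\Psi_2'/2),\qquad k_\theta=z\,\I\{x\in G\}\,\Xi''((y-\theta)/t).
\]
Under each mixture the level-$0$ cubes are independent. It therefore suffices to show that their squared Hellinger distances sum to $o(1)$.

Fix a level-$0$ cube $C_0$, and let $\mathcal L_0,\mathcal L_1$ be its mixture likelihood ratios. The quantity $(\sqrt{\mathcal L_1}-\sqrt{\mathcal L_0})^2$ is at most $2(\mathcal L_1-\mathcal L_0)^2$ when $\mathcal L_0\ge1/2$, and is always at most $|\mathcal L_1-\mathcal L_0|$. So the squared Hellinger distance is at most
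\[
3\,\E_{P_0}(\mathcal L_1-\mathcal L_0)^2+P_0(\mathcal L_0<1/2).
\]
By Jensen's inequality, $\log\mathcal L_0$ is at least the sum of $\E_\theta\log(1+g_\theta(O))$ over the observations in $C_0$. This Poisson sum has terms of size $O(\delta_0)$. By \eqref{eq:scales}, its mean and variance are $\lesssim n^{-\epsilon}$ in absolute value. Bernstein's inequality makes $P_0(\mathcal L_0<1/2)$ smaller than any power of $1/n$.

Let $\theta'$ be an independent copy of $\theta$. The functions $g_\theta$ and $k_{\theta'}$ have disjoint supports in $y$. So \eqref{eq:pois} gives
\[
\E_{P_0}(\mathcal L_1-\mathcal L_0)^2=\E[e^{\mathcal A}(e^{\mathcal X}-1)],
\]
where
\[
\mathcal A=2n\int_{\{X\in C_0\}}g_\theta g_{\theta'}\,dP_0,\qquad
\mathcal X=nt\int_{G\cap C_0}K\Big(\frac{\theta-\theta'}t\Big)dx,\qquad
K(u)=\int\Xi''(y)\Xi''(y+u)\,dy .
\]
We have $|\mathcal A|\lesssim n^{-\epsilon}$, and $K$ is the $M$th derivative of a smooth compactly supported function.

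Let $\F_j$ be generated by the coefficients of $\theta$ and $\theta'$ at levels below $j$. For an active level-$J$ cube $c\subset C_0$, let $\mathcal A_c$ and $\mathcal X_c$ be its contributions to $\mathcal A$ and $\mathcal X$. Then $|\mathcal X_c|\lesssim n^{-2\epsilon}$. Given $\F_J$, the pairs $(\mathcal A_c,\mathcal X_c)$ are independent and the rest of $\mathcal A$ is fixed. Hence
\[
\E[e^{\mathcal A+\mathcal X}\mid\F_J]=\E[e^{\mathcal A}\mid\F_J]\prod_c(1+y_c),\qquad
y_c=\frac{\E[e^{\mathcal A_c}(e^{\mathcal X_c}-1)\mid\F_J]}{\E[e^{\mathcal A_c}\mid\F_J]}.
\]

As a function of the intercept $\xi_{c,0}$, $\mathcal A_c$ is a quadratic polynomial with bounded coefficients. On the core of $c$, the argument of $K$ is affine in $\xi_{c,0}$ with slope $\delta_J/t=n^\epsilon$. Integrating by parts $M$ times in $\xi_{c,0}$ gives $|\E[e^{\mathcal A_c}\mathcal X_c\mid\F_J]|\lesssim n^{-3}$. Consequently,
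\begin{equation}\label{eq:yc}
|y_c|\lesssim\E[\mathcal X_c^2\mid\F_J]+n^{-3},\qquad
\E_{P_0}(\mathcal L_1-\mathcal L_0)^2\le2\,\E\Big[\exp\Big(\sum_{c\subset C_0}|y_c|\Big)-1\Big].
\end{equation}

\subsubsection{Part (ii): the effect of random slopes}

Fix $c$ and $j<J$, and let $C$ be the level-$j$ cube containing $c$. Condition on all coefficients except $\xi_{C,0}$ and $\xi_C$. Since $c$ lies in the core of $C$, on $c$ we have
\[
\theta-\theta'=u+v^\top(x-x_C)+g(x).
\]
Here $g$ is fixed and $(u,v)$ has a density $\lesssim\delta_j^{-1}(h_j/\delta_j)^d$. Let $c^\circ$ be the core of $c$. Plancherel's theorem, applied first in $u$ and then in $v$, gives
\[
\iint\Big\{\int_{c^\circ}K\Big(\frac{u+v^\top(x-x_C)+g(x)}t\Big)dx\Big\}^2du\,dv
=(2\pi)^{d-1}|c^\circ|\,t^{d+1}\int\frac{|\widehat K(\omega)|^2}{|\omega|^{d}}\,d\omega .
\]
The last integral is finite because the Fourier transform $\widehat K$ vanishes to order at least $M\ge d$ at zero. Using $t\le\delta_J$,
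\[
\E[\mathcal X_c^2\mid\F_j]\lesssim(nh_J^dt)^2\,\frac t{\delta_j}\Big(\frac{th_j}{\delta_jh_J}\Big)^d\lesssim n^{-4\epsilon}(h_J/h_j)^\chi,\qquad\chi=\gamma+(\gamma-1)d .
\]
The final bound holds trivially for $j=J$.

Condition \eqref{eq:dim} says that $\gamma\chi\ge d(2\gamma+d)$. It implies both $\chi\ge d$ and $(h_J/h_0)^\chi\lesssim h_J^d$. For an active level-$j$ cube $C$, put $S_C=\sum_{c\subset C}|y_c|$. By \eqref{eq:yc},
\begin{equation}\label{eq:S}
\E[S_C\mid\F_j]\lesssim n^{-4\epsilon}\quad\text{for all }j\text{ and }C,\qquad\sum_{C_0}\E S_{C_0}\lesssim n^{-4\epsilon}.
\end{equation}

\subsubsection{Part (ii): putting things together}

For an active level-$j$ cube $C$, let $\Phi_C=\E[e^{S_C}\mid\F_j]-1$. We claim that
\[
\Phi_C\le2^{J-j+1}\,\E[S_C\mid\F_j].
\]
For $j=J$ this holds because $S_C$ is $\F_J$-measurable and at most one.

Suppose the claim holds at level $j+1$. Given $\F_{j+1}$, the sums $S_{C'}$ for the active level-$(j+1)$ cubes $C'\subset C$ are independent. Hence
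\[
1+\Phi_C=\E\Big[\prod_{C'}(1+\Phi_{C'})\,\Big|\,\F_j\Big].
\]
By the induction hypothesis, \eqref{eq:scales} and \eqref{eq:S}, we have $\sum_{C'}\Phi_{C'}\lesssim n^{-3\epsilon}$ surely. The product is therefore at most $1+2\sum_{C'}\Phi_{C'}$, and the claim follows at level $j$.

Taking $j=0$ and using \eqref{eq:yc} and \eqref{eq:S},
\[
\sum_{C_0}\E_{P_0}(\mathcal L_1-\mathcal L_0)^2\le2\sum_{C_0}\Phi_{C_0}\lesssim n^{-4\epsilon}\to0 .
\]
So the Hellinger distance between the mixtures tends to zero, as required. \qed

\subsection{Proof of Theorem \ref{t:relaxed}}

Since $\kappa<2\gamma/d$, condition \eqref{eq:eps} can still be met. All the relations among the scales remain true except \eqref{eq:N2}. That inequality was used only to deduce \eqref{eq:cert} from the test, and for option (b) of Theorem \ref{t:valid}. Under Condition \ref{c:smooth}(a), the last paragraph of the proof of Lemma \ref{l:cert} gives \eqref{eq:cert} without it. The other arguments apply unchanged with $I=1$. \qed

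\subsection{Proof of Corollary \ref{cor}}

For existence, take $\hat e=1/2$ and $\hat\rho_\pm=0$, so that $r_n=0$. Theorem \ref{t:relaxed} allows $\kappa-5\epsilon>1/2$ when $\gamma>d/(2+2s)$, because then also $\gamma>d/4$. Theorems \ref{t:rate} and \ref{t:valid} allow it when, in addition, $\gamma>d/3$.

If $\gamma<d/(2+2s)$, Theorem \ref{t:lower}(i) rules out root-$n$ limits under either notion of validity.

Now let $d\ge18$ and $\gamma<d/3$. At smoothness $d/3$, inequality \eqref{eq:dim} reads $(d+1)/9\ge2$, and it holds strictly. So it holds at some $\gamma'\in(\gamma,d/3)$. The priors of Theorem \ref{t:lower}(ii) for $\gamma'$ have $\theta\in\mathcal H^{\gamma'}(o(1))\subset\mathcal H^\gamma(L)$. They therefore force an overshoot on $\mathcal S$ with exponent arbitrarily close to $2\gamma'/(\gamma'+d)<1/2$. \qed

\end{document}
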